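# A Short Convergence Proof for Duple Perturbation Robustness in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ma, Dai and Li introduced the algorithm R²PG for low-rank Markov decision processes (MDPs) in which both features and factors are perturbed. Their main theorem bounds its robust suboptimality. We give a short proof of this bound, with the same step size and constants, whose only outside ingredient is Hoeffding's lemma. The idea is that the average of the robust value functions nearly satisfies the Bellman inequality of the *nominal* MDP. The original proof tacitly assumes that robust values lie in $[0,H]$. We cover that case, and we need no such assumption whenever the bias term of the bound is at most $H$. A one-state example shows that the bound is false if no condition of this kind is imposed.

## 1 Introduction

A policy trained in a simulator should tolerate errors in the simulated dynamics. In a low-rank MDP the transitions are inner products of features and factors, and both may be inaccurate. Hu et al. [1] model this with two perturbation vectors per step, of norms at most $R_{\xi,h}$ and $R_{\eta,h}$. They optimize the resulting robust value $\widehat V$ by a natural policy gradient (NPG) method called R²PG. For horizon $H$, dimension $d$ and $A$ actions, their convergence theorem states that after $K$ iterations

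$$
\mathbb E\big[\widehat V_1^*(\rho)-\widehat V_1^{\pi^{\rm out}}(\rho)\big]\le
\underbrace{\sqrt{\frac{2H^4\log A}{K}}}_{=:\,T}
+\underbrace{\sum_{h=1}^H\Big(2R_{\xi,h}(1+R_{\eta,h})+6R_{\eta,h}\sqrt d\Big)}_{=:\,B}. \tag{1}
$$

The robust Bellman operator of this model is nonlinear and depends on the policy. The proof in [1] handles it with three lemmas: a quasi-contraction property, an extended performance difference lemma, and a comparison between the operators of two policies. It then imports a regret theorem for mirror descent. This raises a question:

> *Can the guarantee be proved **without analyzing the robust Bellman operator** at all?*

We show that it can.

- We prove (1) by averaging the iterates and comparing the average with the nominal Bellman equation. None of the three lemmas is needed.
- We supply a boundedness estimate that the original proof takes for granted. As a result, (1) holds with no extra hypothesis whenever $B\le H$, that is, whenever the bias does not exceed the whole range of nominal returns. In this regime we also halve $B$.
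- We show that (1), read literally for all radii, is false. The condition $B\le H$ is optimal up to an absolute constant.

All statements about [1] refer to its April 2024 arXiv version.

### 1.1 Related Work

**Perturbations as modified rewards.** The closest earlier argument is that of Zanette, Wainwright and Brunskill [2] for offline actor-critic methods. They view a pessimistic critic as the exact value function of an MDP with modified rewards. Our Step 1 applies their idea to R²PG. Derman, Geist and Mannor [3] similarly relate robustness to regularization of the nominal model.

**Exponential weights in MDPs.** Running an experts algorithm at each state goes back to Even-Dar, Kakade and Mansour [4]. Our Step 2 is the classical calculation for exponential weights [5, Theorem 2.2], written out in full.

**Averaged value functions.** Vieillard et al. [6] and Nanda and Chen [7] study KL-regularized updates by applying Bellman operators to averaged $Q$-functions. Our Step 3 shares this viewpoint. The exact-NPG analyses in [7] and in Barua and Khodadadian [8] use monotone improvement in a fixed MDP. They do not directly cover R²PG, whose perturbation changes with each iterate. We know of no earlier proof of (1) other than that of [1].

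## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. For a distribution $\rho$, let $f(\rho)=\mathbb E_{s\sim\rho}f(s)$.

**Markov Decision Processes (MDPs).** The nominal MDP has horizon $H$, state space $\mathcal S$, and $A\ge2$ actions (with one action there is nothing to prove). Its kernels are $\mathbb P_h$, its rewards are $r_h(s,a)\in[0,1]$, and its initial distribution is $\rho$. Put $[\mathbb P_hf](s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}f(s')$. The nominal values of a policy $\pi$ lie in $[0,H]$ and satisfy

$$
V_h^\pi(s)=\sum_a\pi_h(a|s)\,[r_h+\mathbb P_hV^\pi_{h+1}](s,a),\qquad V^\pi_{H+1}=0. \tag{2}
$$

Let $d_h^\pi$ be the law of $(s_h,a_h)$ when $\pi$ is run in the nominal MDP from $\rho$.

**Low-rank MDPs.** There are features $\phi_h(s,a)$ and factors $\mu_h(s'),\nu_h$ in $\mathbb R^d$ with

$$
\mathbb P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle,\qquad r_h(s,a)=\langle\phi_h(s,a),\nu_h\rangle .
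$$

We use the normalization of [1].

**Assumption 1.** For all $h,s,a$ and all $f:\mathcal S\to[0,H]$, we have $\|\phi_h(s,a)\|\le1$, $\|\nu_h\|\le\sqrt d$ and $\|\sum_{s'}f(s')\mu_h(s')\|\le\sqrt d$.

**Hoeffding's lemma** [9]. If a random variable $X$ takes values in an interval of length $L$, then $\mathbb E e^{\alpha X}\le\exp(\alpha\,\mathbb EX+\alpha^2L^2/8)$ for all real $\alpha$.

## 3 Robust Values and the R²PG Algorithm

Both definitions in this section are from [1].

**Robust policy evaluation.** Given $\pi$, set $\widehat V^\pi_{H+1}=0$. For $h=H,\dots,1$, put $\omega_h^\pi=\nu_h+\sum_{s'}\widehat V_{h+1}^\pi(s')\mu_h(s')$ and choose

$$
(\xi_h^\pi,\eta_h^\pi)\in\operatorname*{arg\,min}_{\|\xi\|\le R_{\xi,h},\ \|\eta\|\le R_{\eta,h}}
\big\langle\mathbb E_{d_h^\pi}[\phi_h]+\eta,\ \omega_h^\pi+\xi\big\rangle, \tag{3}
$$

with ties broken by any fixed rule. Then set

$$
\widehat Q_h^\pi(s,a)=\langle\phi_h(s,a)+\eta_h^\pi,\ \omega_h^\pi+\xi_h^\pi\rangle,\qquad
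\widehat V_h^\pi(s)=\sum_a\pi_h(a|s)\widehat Q_h^\pi(s,a).
$$

The optimal robust value is $\widehat V_1^*(\rho)=\sup_\pi\widehat V_1^\pi(\rho)$.

**Policy improvement.** R²PG starts from the uniform policy $\pi^1$. For $k\in[K]$ it sets

$$
\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\exp\big(\alpha\widehat Q_h^k(s,a)\big), \tag{4}
$$

where a superscript $k$ on a quantity indexed by a policy stands for $\pi^k$. The output $\pi^{\rm out}$ is drawn uniformly from $\pi^1,\dots,\pi^K$.

## 4 Theoretical Analysis

Let $W=\max_{k\in[K],\,h\in[H]}\|\omega_h^k\|$, and let $T$ and $B$ be as in (1).

**Theorem 1 (Convergence).** *Let Assumption 1 hold, and run R²PG with $\alpha=\sqrt{2\log A/(KH^2)}$. For arbitrary radii,*

$$
\mathbb E\big[\widehat V_1^*(\rho)-\widehat V_1^{\pi^{\rm out}}(\rho)\big]
\le T+\sum_{h=1}^H\Big(2R_{\xi,h}(1+R_{\eta,h})+2R_{\eta,h}W\Big). \tag{5}
$$

*Moreover, $W\le3\sqrt d$, and hence (1) holds, in each of the following cases:*

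*(a) all the functions $\widehat V_h^k$ take values in $[-H/2,\,3H/2]$;*

*(b) $B\le H$.*

Case (a) contains everything that the proof in [1] establishes. That proof uses $\widehat Q_h^k\in[0,H]$ in its regret bound. It also applies Assumption 1 to the robust values to obtain $\|\omega_h^k\|\le2\sqrt d$. Neither fact follows from the stated hypotheses (see Section 5), and either one implies $W\le3\sqrt d$.

**Proof.** Put

$$
\delta_h=R_{\xi,h}(1+R_{\eta,h})+R_{\eta,h}W,\qquad D=\sum_h\delta_h,
$$

so that the right side of (5) is $T+2D$. Let $\overline Q_h$ and $\overline V_h$ be the averages of $\widehat Q_h^k$ and $\widehat V_h^k$ over $k\in[K]$. Then $\mathbb E\,\widehat V_1^{\pi^{\rm out}}(\rho)=\overline V_1(\rho)$.

*Step 1: The perturbation is a change of reward.* For any policy $\pi$ we have $\langle\phi_h,\omega_h^\pi\rangle=r_h+\mathbb P_h\widehat V_{h+1}^\pi$. Therefore

$$
\widehat Q_h^\pi=r_h+b_h^\pi+\mathbb P_h\widehat V_{h+1}^\pi,\qquad
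b_h^\pi:=\langle\phi_h+\eta_h^\pi,\xi_h^\pi\rangle+\langle\eta_h^\pi,\omega_h^\pi\rangle. \tag{6}
$$

Thus $\widehat Q^\pi$ and $\widehat V^\pi$ are the ordinary value functions of $\pi$ for the nominal kernels and the rewards $r_h+b_h^\pi$.

The mean $\mathbb E_{d_h^\pi}[b_h^\pi]$ is the minimum in (3) minus the objective at $(0,0)$, so it is nonpositive. Hence

$$
\widehat V_1^\pi(\rho)=V_1^\pi(\rho)+\sum_h\mathbb E_{d_h^\pi}[b_h^\pi]\le V_1^\pi(\rho).
$$

It therefore suffices to fix $\pi$ and show that $G:=V_1^\pi(\rho)-\overline V_1(\rho)\le T+2D$.

For the iterates, Cauchy–Schwarz gives $|b_h^k|\le\delta_h$. So every $\widehat Q_h^k$ takes values in $[-D,H+D]$, an interval of length $L=H+2D$.

*Step 2: A probability is at most one.* By Hoeffding's lemma, the normalizing constant in (4) is at most $\exp(\alpha\widehat V_h^k(s)+\alpha^2L^2/8)$. Multiplying the $K$ updates gives, for all $h,s,a$,

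$$
1\ge\pi_h^{K+1}(a|s)\ge\frac1A\exp\Big(\alpha K\big(\overline Q_h(s,a)-\overline V_h(s)\big)-\frac{K\alpha^2L^2}{8}\Big).
$$

Taking logarithms,

$$
\overline V_h(s)\ge\overline Q_h(s,a)-\gamma,\qquad\gamma:=\frac{\log A}{\alpha K}+\frac{\alpha L^2}{8}. \tag{7}
$$

*Step 3: The nominal Bellman inequality.* Average (6) over the iterates and insert the result in (7):

$$
\overline V_h(s)\ge[r_h+\mathbb P_h\overline V_{h+1}](s,a)-\delta_h-\gamma\qquad\text{for all }h,s,a.
$$

Averaging over $a\sim\pi_h(\cdot|s)$ and subtracting from (2) gives

$$
\sup_s\,(V_h^\pi-\overline V_h)(s)\le\sup_s\,(V_{h+1}^\pi-\overline V_{h+1})(s)+\delta_h+\gamma .
$$

Both functions vanish at step $H+1$. Since $\log A/(\alpha K)=\alpha H^2/2$ and $T=\alpha H^3$, summing over $h$ yields

$$
G\le D+H\gamma=D+\frac T2+\frac T8\Big(1+\frac{2D}{H}\Big)^2. \tag{8}
$$

If $T+D\le H$, then $(1+2D/H)^2\le1+8D/H$, and (8) gives $G\le D+5T/8+TD/H\le T+2D$. If $T+D>H$, then $\overline V_1\ge-D$ already gives $G\le H+D\le T+2D$. This proves (5).

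*Step 4: Bounding $W$.* Suppose that $f=\widehat V_{h+1}^k$ takes values in $[-H/2,3H/2]$, and write $f=f^+-f^-$ for its positive and negative parts. Assumption 1 applies to $\frac23f^+$ and to $2f^-$, so

$$
\|\omega_h^k\|\le\big(1+\tfrac32+\tfrac12\big)\sqrt d=3\sqrt d. \tag{9}
$$

This settles case (a).

In case (b), use backward induction on $h$. Assume $\|\omega_\tau^k\|\le3\sqrt d$ for all $\tau>h$, which is vacuous for $h=H$. Then each such $|b_\tau^k|$ is at most half of the $\tau$-th summand of $B$. By (6), $\widehat V_{h+1}^k$ differs from the nominal value $V_{h+1}^{\pi^k}\in[0,H]$ by at most $B/2\le H/2$. Hence (9) holds at step $h$. ∎

**Remark (A sharper bound).** In case (b) we have $D\le B/2\le H/2$, so (8) gives $G\le T+B/2$. The bias is halved, and the benchmark improves from the optimal robust value to the optimal nominal value.

**Remark (What has been removed).** The quasi-contraction and operator-comparison lemmas of [1] each compare the minimizers of two different instances of (3). The proof above uses optimality in (3) only once, against the zero perturbation. The rest takes place in the nominal model, where the Bellman update is affine and commutes with averaging. This is also why no performance difference lemma is needed.

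## 5 Necessity of a Boundedness Condition

Large feature perturbations can reverse the ranking of policies while leaving the updates (4) unchanged.

**Example 1 (reversed ranking).** Take one state, two actions $a_1,a_2$, any $H\ge3$, and $d=2H^2$. With $e_i$ the standard basis vectors, let

$$
\phi_h(a_i)=e_i,\qquad\mu_h=e_1+e_2,\qquad\nu_1=\nu_2=0,\qquad\nu_h=e_1\quad(h\ge3).
$$

Set $R_{\eta,1}=R_{\eta,2}=100/\sqrt2$, and let all other radii be zero. Then Assumption 1 holds and $B=1200H$. For $K\ge H^2$, the right side of (1) is less than $1202H$, but every iterate of R²PG has robust suboptimality greater than $1666H$. The calculation is in Appendix A.

So (1) does not follow from Assumption 1 alone for all radii, and case (b) cannot be extended to $B\le1200H$. When neither (a) nor (b) holds, our guarantee is (5). It still gives (1) whenever $W\le3\sqrt d$ or all $R_{\eta,h}$ vanish.

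## 6 Conclusion

The convergence guarantee for R²PG follows from one approximate Bellman inequality for the averaged robust values. The argument recovers the bound of [1] wherever the original proof applies. It also proves the bound, with half the bias, for all radii with $B\le H$. We have not determined the largest constant $c$ for which $B\le cH$ implies (1); our results place it between $1$ and $1200$.

## References

[1] Y. Hu, H. Ma, B. Dai and N. Li. Efficient duple perturbation robustness in low-rank MDPs. arXiv:2404.08089, 2024. Conference version: L4DC, PMLR 283:723–737, 2025.

[2] A. Zanette, M. J. Wainwright and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021. arXiv:2108.08812.

[3] E. Derman, M. Geist and S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. NeurIPS, 2021. arXiv:2110.06267.

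[4] E. Even-Dar, S. M. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research* 34(3):726–736, 2009.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[6] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. NeurIPS, 2020.

[7] P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671, 2026.

[8] A. Barua and S. Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30, 1963.

## Appendix A: Details of Example 1

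**The model.** We have $\langle\phi_h(a_i),\mu_h\rangle=1$, and all rewards are $0$ or $1$. Also $\|\phi_h(a_i)\|=1$, $\|\nu_h\|\le1$, and $\|f\mu_h\|\le\sqrt2H=\sqrt d$ for $f\in[0,H]$. So this is a low-rank MDP satisfying Assumption 1. Its bias term is

$$
B=2\cdot6\cdot\frac{100}{\sqrt2}\cdot\sqrt2H=1200H.
$$

For $K\ge H^2$ we have $T\le H\sqrt{2\log2}<2H$.

**The robust values.** Steps $h\ge3$ are unperturbed, so $\widehat V_3^\pi=v^\pi:=\sum_{h\ge3}\pi_h(a_1)\ge0$. For $h\le2$ we have $\omega_h^\pi=\widehat V_{h+1}^\pi(e_1+e_2)$ and $\xi_h^\pi=0$. Solving (3) gives, for both actions,

$$
\widehat Q_h^\pi(a_i)=\widehat V_{h+1}^\pi-R_{\eta,h}\|\omega_h^\pi\|=\widehat V_{h+1}^\pi-100\,|\widehat V_{h+1}^\pi|.
$$

Thus $\widehat V_2^\pi=-99v^\pi$ and $\widehat V_1^\pi=-9999v^\pi$. Always playing $a_2$ is optimal, and $\widehat V_1^*=0$.

**The iterates.** For $h\ge3$ we have $\widehat Q_h^k(a_1)=\widehat Q_h^k(a_2)+1$, so (4) keeps $\pi_h^k(a_1)\ge1/2$. Hence $v^{\pi^k}\ge(H-2)/2\ge H/6$, and for every $k$,

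$$
\widehat V_1^*-\widehat V_1^k\ge\frac{9999H}{6}>1666H.
$$
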